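\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\Wd}{\mathcal W^s_{\mathrm{diag}}(B)}
\newcommand{\Wb}{\mathcal W^s_{\mathrm{block}}(B,a_0)}

\title{A Short Proof of the Minimax Rate for Transport Maps\\ Estimated from Paired Data in Gaussian Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of an optimal transport map on a Gaussian space from $N$ noisy input--output pairs. Jin, Chan and Ghosh proved a lower bound of order $N^{-s/(2s+1)}$ in expected norm for a general source measure, and showed that this is the minimax rate on a diagonal class and on a nonlinear block class. We give a short, self-contained proof of these results. After conditioning, each coefficient of the map is observed through one normal variable with random precision. The mean of this precision gives the lower bounds, and its Laplace transform gives the upper bounds. No packing set, information inequality or concentration inequality is needed. On both classes the argument determines the minimax risk within a factor of $12$ under explicit conditions on $N$. It also supplies a lower bound, left open in that work, for Hermite classes of any interaction order.
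\end{abstract}

\section{Introduction}
\label{sec:intro}

A probability law on a function space can often be described as the image of a Gaussian measure under a transport map. When the cost is the squared norm of the Cameron--Martin space $\cH$, the optimal map has the form $T=I+\nabla_{\cH}\phi$ \citep{FU2004}. \citet{JCG2026} ask how accurately such a map can be recovered from pairs
\[
f_0^{(i)}\sim\pi_0,\qquad f_1^{(i)}=T\bigl(f_0^{(i)}\bigr)+\xi^{(i)},\qquad i=1,\dots,N,
\]
with Gaussian noise $\xi^{(i)}$.

Their main result is the minimax rate $N^{-s/(2s+1)}$ in expected norm, where $s$ is a weighted regularity index. It consists of a lower bound for a general source and for a diagonal class (their Theorem~4.3), an expected-risk bound for sieve least squares on the diagonal class (in their Proposition~S8.1), and both bounds on a nonlinear block class (their Theorems~6.2 and~6.3). Their lower bounds select a Varshamov--Gilbert packing, compute Kullback--Leibler divergences, apply the Fano-type testing theorem of \citet[Theorem~2.5]{Tsybakov2009}, and convert a probability into an expectation. Their upper bounds use an inverse chi-square moment for one class and Hoeffding's inequality for the other.

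In this article, we derive all of these statements, for the same classes and estimators, from two scalar calculations. Expand $T-I$ in orthonormal fields $V_j$, and let $S_j$ be the sum of the squared lengths of $V_j$ at the $N$ inputs. For the lower bounds, we bound the norm of the error from below by a normalized sum of absolute coefficient errors. Each term is then controlled by the overlap of two normal densities on the line, and the design enters only through $\E S_j=N$. For the upper bounds, we bound the risk of a coefficient by an expression that is linear in the exponentials $e^{-tS_j}$, whose expectations factor over the sample. Theorems~\ref{thm:upper} and~\ref{thm:minimax} give the resulting bounds with explicit constants. Their proofs invoke no result from the literature.

The ideas behind these calculations are classical. Averaging over a cube and treating one coordinate at a time is the method of \citet{Assouad1983}; see also \citet{Yu1997}. Lemma~\ref{lem:cube} is an instance of that method, proved directly. The comparison of a truncated series estimator with an inscribed rectangle, with universal constants, goes back to \citet{DLM1990} in the Gaussian sequence model. Inverse moments are computed from Laplace transforms by \citet{CDFP1981}, and Lemma~\ref{lem:laplace} uses a truncated form of their identity. Our contribution is the reduction of the paired transport problem to these two steps.

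Closely related regression models arise in operator learning. \citet{dHKNS2023} study a linear operator that is diagonal in a known basis, which leads to a sequence model with random coefficients. Assouad's method is applied to kernels in operators by \citet{ZWL2025} and to linear operators by \citet{CSA2026}. Both compare neighboring hypotheses through Kullback--Leibler divergences. Conditioning down to one real observation lets us omit that step as well.

Section~\ref{sec:setup} describes the model, Section~\ref{sec:upper} bounds the risk of the sieve, and Section~\ref{sec:lower} proves the lower bounds and the rates. Section~\ref{sec:discussion} comments on the scope of the argument. The Supplementary Material checks that the hypotheses used for a general source are optimal maps. It also gives a brief proof of the local oracle inequality of \citet{JCG2026}, which the rates do not require.

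\section{Setup and sieve estimators}
\label{sec:setup}

This section restates the setting of \citet{JCG2026} in orthonormal coordinates. Section~\ref{subsec:model} gives the observation model, and Section~\ref{subsec:classes} gives the two explicit classes and their estimator.

\subsection{Gaussian reference and paired observations}
\label{subsec:model}

Let $\gamma=N(0,C_\gamma)$ be a nondegenerate Gaussian measure on an infinite-dimensional separable Hilbert space $\cF$. Write $(\lambda_k,\varphi_k)$ for the eigenpairs of $C_\gamma$, in decreasing order of $\lambda_k$. The vectors $e_k=\sqrt{\lambda_k}\varphi_k$ form an orthonormal basis of $\cH$. The coordinates $\hat e_k(f)=\langle f,\varphi_k\rangle_{\cF}/\sqrt{\lambda_k}$ are independent standard normals under $\gamma$, and $\nabla_{\cH}\hat e_k=e_k$. The source $\pi_0$ is any probability measure equivalent to $\gamma$ with finite second moment.

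\textbf{Notation.} Without a subscript, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\pi_0;\cH)$. For real arrays, $|v|$ and $v\cdot w$ are the Euclidean norm and inner product.

\begin{definition}
\label{def:W}
A map $T=I+\nabla_{\cH}\phi=I+\sum_ku_ke_k$ is \emph{admissible} if $h\mapsto\phi(f+h)+|h|_{\cH}^2/2$ is convex on $\cH$ for almost every $f$, the law $T_\#\pi_0$ is equivalent to $\gamma$ with finite second moment, and $T$ is the almost surely unique optimal map from $\pi_0$ to $T_\#\pi_0$ for the cost $|\cdot|_{\cH}^2$. For $s,B>0$, the class $\mathcal W^s(B)$ consists of the admissible maps with
\begin{equation}
\label{eq:weight}
\sum_{k\ge1}k^{2s}\|u_k\|_{L^2(\pi_0)}^2\le B^2.
\end{equation}
\end{definition}

The inputs $f_0^{(i)}\sim\pi_0$ and the errors $\xi^{(i)}\sim N(0,\sigma^2C_\gamma)$ are all independent, and $\sigma>0$. Observing the pairs is equivalent to observing the inputs and the array $D$ with entries
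\[
D_{ik}:=\hat e_k\bigl(f_1^{(i)}-f_0^{(i)}\bigr)=u_k\bigl(f_0^{(i)}\bigr)+\xi_{ik},
\qquad i\le N,\quad k\ge1,
\]
where $\xi=(\xi_{ik})$ has independent $N(0,\sigma^2)$ entries. The minimax risk of a class $\mathcal G$ is
\[
\mathfrak M_N(\mathcal G):=\inf_{\widehat T}\ \sup_{T\in\mathcal G}\ \E_T\|\widehat T-T\|,
\]
where $\widehat T$ ranges over all measurable functions of the sample. We may assume that $\widehat T-I\in L^2(\pi_0;\cH)$, since any other value has infinite loss and can be replaced by $I$.

\subsection{Orthonormal fields and two explicit classes}
\label{subsec:classes}

Let $(V_j)$ be orthonormal in $L^2(\pi_0;\cH)$, with each $V_j$ taking values in the span of finitely many $e_k$, and put $T_\theta:=I+\sum_j\theta_jV_j$. Let $v_j$ be the finitely supported array with entries $\hat e_k(V_j(f_0^{(i)}))$. Under $T_\theta$,
\begin{equation}
\label{eq:linear}
D=\sum_j\theta_jv_j+\xi,
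\qquad
S_j:=|v_j|^2=\sum_{i=1}^N\bigl|V_j\bigl(f_0^{(i)}\bigr)\bigr|_{\cH}^2,
\qquad
\E S_j=N.
\end{equation}

\begin{definition}
\label{def:classes}
Let $\pi_0=\gamma$. For a fixed floor $\underline a\in(-1,0]$, the diagonal class is
\[
\Wd:=\Big\{T_\theta:\ \sum_jj^{2s}\theta_j^2\le B^2,\ \ \theta_j\ge\underline a\ \ \forall j\Big\},
\qquad V_j=\hat e_je_j.
\]
Let $\psi(x,y)=\frac13[\cos x+\cos(x+y)]$ and $\varsigma^2=\E|\nabla\psi(Z)|^2>0$, where $Z\sim N(0,I_2)$. With $V_j=\varsigma^{-1}\nabla_{\cH}[\psi(\hat e_{2j-1},\hat e_{2j})]$ and $a_0\in(0,\frac12]$, the block class is
\[
\Wb:=\Big\{T_\theta:\ \sum_jj^{2s}\theta_j^2\le\varsigma^2B^2,\ \ |\theta_j|\le\varsigma a_0\ \ \forall j\Big\}.
\]
\end{definition}

The block coefficients $a_j$ of \citet{JCG2026} equal $\theta_j/\varsigma$. In both classes, different fields use disjoint sets of directions $e_k$, so the arrays $v_j$ have disjoint supports. Also $S_j>0$ almost surely. The sieve estimator minimizes the least-squares contrast $\sum_{j\le d}(S_j\theta_j^2-2\theta_j\,v_j\cdot D)$ over a box $K^d$, and is therefore
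\begin{equation}
\label{eq:estimator}
\widehat T_d:=I+\sum_{j\le d}\widehat\theta_jV_j,
\qquad
\widehat\theta_j:=\Pi_K\Big(\frac{v_j\cdot D}{S_j}\Big),
\end{equation}
with $\Pi_K$ the projection onto $K$. As in that paper, $K=[\underline a-2,B+1]$ for the diagonal class and $K=[-\varsigma a_0,\varsigma a_0]$ for the block class. In each case $K$ contains every true coefficient.

\section{Approximation and estimation errors}
\label{sec:upper}

This section bounds the risk of \eqref{eq:estimator}. One inequality for a single coefficient covers both classes.

\begin{lemma}
\label{lem:laplace}
Let $\ell$ be the length of $K$. In either class, for every $t_0>0$,
\[
\E(\widehat\theta_j-\theta_j)^2\le\sigma^2\int_0^{t_0}\E e^{-tS_j}\,dt+\ell^2\,\E e^{-t_0S_j}.
\]
\end{lemma}

\begin{proof}
Given the inputs, $v_j\cdot D/S_j\sim N(\theta_j,\sigma^2/S_j)$. Since $\theta_j\in K$, the conditional mean squared error of its projection is at most $\sigma^2/S_j$, and also at most $\ell^2$. It is therefore at most the weighted average
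\[
\bigl(1-e^{-t_0S_j}\bigr)\frac{\sigma^2}{S_j}+e^{-t_0S_j}\ell^2
=\sigma^2\int_0^{t_0}e^{-tS_j}\,dt+\ell^2e^{-t_0S_j}.
\]
Take expectations.
\end{proof}

\begin{theorem}
\label{thm:upper}
For every $d\ge1$,
\begin{align}
\sup_{T\in\Wd}\E_T\|\widehat T_d-T\|^2
&\le\frac{\sigma^2d}{N-2}+\frac{B^2}{(d+1)^{2s}},&&N\ge3,
\label{eq:upper-diag}\\
\sup_{T\in\Wb}\E_T\|\widehat T_d-T\|^2
&\le\frac{2\sigma^2d}{N}+4a_0^2\varsigma^2d\,e^{-\varsigma^2N/2}+\frac{\varsigma^2B^2}{(d+1)^{2s}},&&N\ge1.
\label{eq:upper-block}
\end{align}
\end{theorem}

\begin{proof}
By orthonormality, $\|\widehat T_d-T_\theta\|^2=\sum_{j\le d}(\widehat\theta_j-\theta_j)^2+\sum_{j>d}\theta_j^2$. The second sum is at most $(d+1)^{-2s}\sum_jj^{2s}\theta_j^2$, which gives the last term of each bound. We apply Lemma~\ref{lem:laplace} to the first sum.

In the diagonal class, $\E e^{-tS_j}=(1+2t)^{-N/2}$, whose integral over $(0,\infty)$ is $1/(N-2)$. Let $t_0\to\infty$.

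In the block class, $|\nabla\psi|^2\le5/9$, so $t|V_j|_{\cH}^2\le1$ for $0\le t\le\varsigma^2$. Since $e^{-x}\le1-x/2$ on $[0,1]$ and $\|V_j\|=1$, independence of the inputs gives $\E e^{-tS_j}\le(1-t/2)^N\le e^{-Nt/2}$ for these $t$. Take $t_0=\varsigma^2$ and $\ell=2\varsigma a_0$.
\end{proof}

\section{Minimax lower bounds and rates}
\label{sec:lower}

Section~\ref{subsec:cube} bounds the risk on a cube spanned by arbitrary orthonormal fields. Section~\ref{subsec:rates} places such a cube in each class, and Section~\ref{subsec:hermite} does the same for higher-order interactions. Throughout, $\tau:=\sigma/\sqrt N$.

\subsection{Risk on a cube of hypotheses}
\label{subsec:cube}

\begin{lemma}
\label{lem:cube}
Let $V_1,\dots,V_p$ be orthonormal in $L^2(\pi_0;\cH)$, with values in the span of finitely many $e_k$. For every $N\ge1$ and every estimator $\widehat T$,
\[
\max_{\theta\in\{0,\tau\}^p}\E_{T_\theta}\|\widehat T-T_\theta\|\ge\frac{\tau\sqrt p}{4}.
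\]
\end{lemma}

\begin{proof}
Draw $\theta$ uniformly from $\{0,\tau\}^p$, independently of the inputs and the noise, and put $\widetilde\theta_j:=\langle\widehat T-I,V_j\rangle$. The Bessel and Cauchy--Schwarz inequalities give
\[
\|\widehat T-T_\theta\|\ge\frac1{\sqrt p}\sum_{j=1}^p|\widetilde\theta_j-\theta_j|.
\]
It suffices to show that $\E|\widetilde\theta_j-\theta_j|\ge\tau/4$ for each $j$.

Let $w=v_j/|v_j|$, or a fixed finitely supported unit array if $v_j=0$. Given the inputs, $G:=w\cdot\xi/\sigma$ is standard normal and independent of $\xi^\perp:=\xi-\sigma Gw$. By \eqref{eq:linear},
\[
D=\sum_{l\ne j}\theta_lv_l+\xi^\perp+\sigma Yw,
\qquad
Y:=G+\frac{\theta_j}{\tau}\Delta,
\qquad
\Delta:=\sqrt{S_j/N}.
\]
Condition on the inputs, on $\xi^\perp$ and on $(\theta_l)_{l\ne j}$. The whole sample is then a function of $Y$, so $\widetilde\theta_j=h(Y)$ for some measurable $h$. Let $g$ be the standard normal density. Since $|h|+|h-\tau|\ge\tau$ and $g\le\frac12$, the conditional mean of $|\widetilde\theta_j-\theta_j|$ is
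\begin{align*}
\frac12\int\Big\{|h(y)|\,g(y)+|h(y)-\tau|\,g(y-\Delta)\Big\}\,dy
&\ge\frac\tau2\int\min\{g(y),g(y-\Delta)\}\,dy\\
&=\tau\int_{\Delta/2}^\infty g(y)\,dy
\ \ge\ \tau\Big(\frac12-\frac\Delta4\Big).
\end{align*}
Finally, $\E\Delta\le(\E S_j/N)^{1/2}=1$.
\end{proof}

\subsection{Statement of the minimax rate}
\label{subsec:rates}

For a radius $A>0$, define
\[
r_N(A):=A^{1/(2s+1)}\Big(\frac{\sigma^2}{N}\Big)^{s/(2s+1)},
\qquad
d_N(A):=\Big\lfloor\Big(\frac{NA^2}{\sigma^2}\Big)^{1/(2s+1)}\Big\rfloor.
\]

\begin{theorem}
\label{thm:minimax}
Let $s,B,\sigma>0$.
\begin{enumerate}
\item[(a)] For every source $\pi_0$ and every $N\ge\sigma^2/B^2$,
\[
\mathfrak M_N\bigl(\mathcal W^s(B)\bigr)\ge\tfrac16\,r_N(B).
\]
\item[(b)] If $\pi_0=\gamma$ and $N\ge\max\{3,\sigma^2/B^2\}$, then
\[
\tfrac16\,r_N(B)\le\mathfrak M_N\bigl(\Wd\bigr)\le2\,r_N(B).
\]
\item[(c)] If $\pi_0=\gamma$, $N\ge\sigma^2/(\varsigma\min\{B,a_0\})^2$ and $4a_0^2\varsigma^2Ne^{-\varsigma^2N/2}\le\sigma^2$, then
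\[
\tfrac16\,r_N(\varsigma B)\le\mathfrak M_N\bigl(\Wb\bigr)\le2\,r_N(\varsigma B).
\]
\end{enumerate}
The conditions on $N$ hold for all large $N$. The estimator \eqref{eq:estimator} satisfies the upper bounds, with $d=d_N(B)$ in (b) and $d=d_N(\varsigma B)$ in (c).
\end{theorem}

\begin{proof}
Let $A=B$ in (a) and (b), and $A=\varsigma B$ in (c). Put $x=(A/\tau)^{2/(2s+1)}\ge1$, $d=\lfloor x\rfloor$ and $r=r_N(A)$. Then
\[
x/2\le d\le x<d+1,
\qquad
\tau^2x=A^2x^{-2s}=r^2.
\]
The last term in \eqref{eq:upper-diag} or \eqref{eq:upper-block} is thus at most $r^2$, and the conditions on $N$ bound the remaining terms together by $3\tau^2d\le3r^2$. Jensen's inequality gives the upper bounds.

For the lower bounds, every $\theta\in\{0,\tau\}^d$, extended by zeros, satisfies
\[
\sum_jj^{2s}\theta_j^2\le\tau^2d^{2s+1}\le A^2.
\]
Hence $T_\theta$ belongs to the class in (b), because $\theta_j\ge0\ge\underline a$, and in (c), because $\tau\le\varsigma a_0$. In (a), use the orthonormal fields $V_j=\hat e_je_j/\|\hat e_j\|_{L^2(\pi_0)}$, whose denominators are finite and positive by the assumptions on $\pi_0$. The last display is then \eqref{eq:weight}. The map $T_\theta$ dilates finitely many coordinates and so is admissible, as checked in Section~\ref{sup:admissible}. In all three cases, Lemma~\ref{lem:cube} gives the lower bound $\tau\sqrt d/4\ge r/(4\sqrt2)\ge r/6$.
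\end{proof}

\subsection{Hermite classes of higher interaction order}
\label{subsec:hermite}

Lemma~\ref{lem:cube} allows different fields to share output directions, which gives a further application. Let $\pi_0=\gamma$ and $1\le q\le m$. The class $\mathcal C^s_{q,m}(B)$ consists of the gradient maps satisfying \eqref{eq:weight} whose potentials expand in Hermite products of degree at most $m$, each involving at most $q$ coordinates. Admissibility is not part of its definition. \citet[Theorem~5.2]{JCG2026} attain the rate $N^{-s/(2s+q)}$ on this class and leave its optimality open for $q\ge2$. The next bound shows that it is optimal.

\begin{corollary}
\label{cor:hermite}
If $N\ge q^{2s+q}\sigma^2/B^2$, then
\[
\mathfrak M_N\bigl(\mathcal C^s_{q,m}(B)\bigr)\ge\frac{B^{q/(2s+q)}}{4(2q)^{q/2}}\Big(\frac{\sigma^2}{N}\Big)^{s/(2s+q)}.
\]
\end{corollary}

\begin{proof}
Put $x=(B/\tau)^{2/(2s+q)}\ge q$ and $d=\lfloor x\rfloor$. For each $q$-element set $J\subseteq\{1,\dots,d\}$, let
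\[
V_J:=q^{-1/2}\,\nabla_{\cH}\prod_{k\in J}\hat e_k
=q^{-1/2}\sum_{k\in J}\Big(\prod_{l\in J\setminus\{k\}}\hat e_l\Big)e_k.
\]
Products over distinct sets of independent standard normals are orthonormal, so these $p=\binom dq$ fields are orthonormal. They use only $e_1,\dots,e_d$. On the cube $\{0,\tau\}^p$, the left side of \eqref{eq:weight} is therefore at most $d^{2s}\tau^2p\le\tau^2x^{2s+q}=B^2$. Apply Lemma~\ref{lem:cube} and use $p\ge(d/q)^q\ge(x/(2q))^q$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The proof shows which features of the model determine the rate. The lower bound needs Gaussian noise and a cube of side $\sigma/\sqrt N$ inside the class. It uses neither independence of the input coordinates nor any moment beyond the second. The upper bound needs disjoint output blocks and a bound on one Laplace transform. The trigonometric profile $\psi$ matters only through the fact that its gradient is bounded and almost everywhere nonzero.

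Two limitations remain. As in \citet{JCG2026}, only a lower bound is obtained on the full class $\mathcal W^s(B)$, whose members may depend strongly on discarded input coordinates. In addition, Corollary~\ref{cor:hermite} concerns gradient maps. For $q\ge3$, its hypotheses other than the identity are not monotone, so a lower bound on the subclass of optimal maps would require a different family.

\clearpage
\begin{center}
{\Large\bfseries Supplementary Material}
\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{sup.\arabic{section}}

\section{Admissibility of coordinate dilations}
\label{sup:admissible}

The maps in the proof of Theorem~\ref{thm:minimax}(a) multiply the $k$th coordinate by a constant $c_k\ge1$, with $c_k=1$ for $k>d$. We check Definition~\ref{def:W} for such a map $T$.

Its potential $\frac12\sum_{k\le d}(c_k-1)\hat e_k^2$ is convex. The map is bounded and linear, so it preserves finite second moments. It changes only finitely many coordinate variances of $\gamma$, so $T_\#\gamma$ is equivalent to $\gamma$, and hence so is $T_\#\pi_0$.

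For $f,f'\in\cF$ with coordinates $z_k,y_k$, completing the square gives
\[
|f'-f|_{\cH}^2=\sum_{k\ge1}\frac{(y_k-c_kz_k)^2}{c_k}
+\sum_{k\le d}\Big\{\bigl(1-c_k^{-1}\bigr)y_k^2+(1-c_k)z_k^2\Big\},
\]
where both sides are infinite if $f'-f\notin\cH$. The second sum has the same finite mean under every coupling of $\pi_0$ and $T_\#\pi_0$. The first is nonnegative and vanishes exactly when $f'=T(f)$. Thus $T$ induces the unique optimal coupling. \qed

\section{Proof of the local oracle inequality}
\label{sup:oracle}

Theorem~3.7 of \citet{JCG2026} concerns a general sieve $\{T_{\theta,N}:\theta\in\Theta_N\subset\mathbb R^{p_N}\}$. Let $\theta^*$ minimize $R_N(\theta)=\|T_{\theta,N}-T\|^2$, and let $\widehat\theta$ minimize the empirical contrast $\widehat R_N^\circ$. The hypotheses of that theorem provide a closed ball $\mathcal N_N\subset\operatorname{int}\Theta_N$, centered at $\theta^*$, on which $\nabla^2R_N\succeq\mu_NI$ with $\mu_N>0$ and $\theta\mapsto T_{\theta,N}$ is $L_N$-Lipschitz. They also give, for $\delta\in(0,1)$, an event of probability at least $1-\delta-\eta_N-\zeta_N$ on which
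\[
\widehat\theta\in\mathcal N_N,
\qquad
\sup_{\mathcal N_N}\bigl|\nabla\widehat R_N^\circ-\nabla R_N\bigr|
\le\varepsilon:=C_g(1+\sigma)L_N\sqrt{\frac{p_N}{N\delta}}.
\]

The standard first-order argument for M-estimators applies. On this event both minimizers are interior, so $\nabla R_N(\theta^*)=0=\nabla\widehat R_N^\circ(\widehat\theta)$. Strong convexity gives
\[
\mu_N|\widehat\theta-\theta^*|
\le\bigl|\nabla R_N(\widehat\theta)-\nabla R_N(\theta^*)\bigr|
=\bigl|\nabla R_N(\widehat\theta)-\nabla\widehat R_N^\circ(\widehat\theta)\bigr|
\le\varepsilon.
\]
By the Lipschitz bound and the triangle inequality,
\[
\|T_{\widehat\theta,N}-T\|
\le C_g(1+\sigma)\frac{L_N^2}{\mu_N}\sqrt{\frac{p_N}{N\delta}}+\|T_{\theta^*,N}-T\|.
\]
This is their inequality, with $C_g$ in place of $2C_g$. \qed

\end{document}
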